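# Sampling Counterfactual Outcomes under Interference Can Be as Hard as Learning Their Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each unit's outcome CDF is a polynomial of degree at most $\beta$ in its neighbors' treatments, and outcomes are independent given the treatments. The RUMI estimator of Shankar, Sinha and Fiterau is then unbiased for the outcome distribution under global treatment. Its weights can be negative, so one cannot simulate from it. We determine the cost of repairing this, measured by the total variation distance between the target and the law of one simulated outcome.

For unrestricted outcomes in $[0,1]$, we give an exact formula for the minimax cost on every network and under every design. With Bernoulli($p$) assignment, $\beta=1$ and neighborhoods of size $d\gg\log n$, it equals $1-p-o(1)$, which is achieved by ignoring the treatments.

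Now fix $p$, $\beta$ and a small $\eta>0$. For $K$-valued outcomes and $n/d$ an integer at most $p^{-(1-\eta)d}$, the cost on the worst $d$-regular network has order $\min\{1,\sqrt{Kd^{\beta+1}/n}\}$. This is also the error of learning the whole distribution. Finally, for outcomes in $[0,1]$ and $d^3\le n\le p^{-d}$, the least root-mean-square total absolute weight of an unbiased estimator has order $(d/\log n)^{\beta/2}$ on every $d$-regular network.

**Keywords:** Interference, Counterfactual Distribution, Sampling, Negative Weights, Minimax Lower Bound

**Data and Code Availability** The results are theoretical and use no data or code.

**Institutional Review Board (IRB)** No human subjects are involved.

## 1. Introduction

Without interference, a randomized trial supplies counterfactual outcomes directly. The outcome of a random treated patient is a draw from the distribution that would arise if everyone were treated. Under network interference this fails, because a neighborhood of size $d$ is fully treated with probability only $p^d$.

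Shankar et al. (2024) avoid this exponential cost by assuming that outcome CDFs are additive in the neighbors' treatments, or in small groups of them. Their estimator, RUMI, is unbiased and has variance polynomial in $d$. However, it uses negative weights, as does its self-normalized version, so the estimated CDF can decrease and can leave $[0,1]$. This matters in at least three settings.

(A) **Simulation:** A hospital that feeds post-rollout patient outcomes into a capacity model needs draws from the counterfactual distribution. A signed measure does not provide them.

(B) **Risk Metrics:** Plug-in formulas for variance and CVaR treat the increments of the estimated CDF as probabilities.

(C) **Pooling Trials:** Clipping and rearrangement (Chernozhukov et al., 2010) produce a valid CDF. Any bias that they introduce survives averaging over independent replications.

We ask whether the unbiasedness of RUMI can be retained, even approximately, by an estimator that is a probability distribution. The bias of such an estimator is exactly the error in the law of one outcome drawn from it.

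**Contributions.** We work in the model of Shankar et al., with conditionally independent outcomes. Our lower bounds allow arbitrary nonlinear use of the data.

- For outcomes in $[0,1]$, Theorem 1 gives the exact minimax bias for every network, design and interaction order. In the additive model with Bernoulli assignment and degrees much larger than $\log n$, nothing does appreciably better than ignoring the treatments.
- For $K$-valued outcomes and fixed $p,\beta$, Theorem 2 gives the sharp rate on the worst $d$-regular network, for all $K$, while $(n/d)p^d$ stays bounded below one. The better of two strategies is optimal: resample the most heavily treated neighborhoods, or learn the entire distribution.
- For outcomes in $[0,1]$ on regular networks with $d^3\le n\le p^{-d}$, Theorem 3 gives the order of the total absolute weight that unbiasedness requires. RUMI is within a factor $O((\log n)^{\beta/2})$ of it.

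## 2. Preliminaries

### 2.1. Notation

There are $n\ge2$ units. Unit $i$ has a known neighborhood $\mathcal N_i\subseteq[n]$, a treatment $Z_i\in\{0,1\}$ and an outcome $Y_i\in\mathcal Y$. The outcome space is $\{1,\dots,K\}$, or $[0,1]$, which we denote by $K=\infty$. Unless stated otherwise, the treatments are independent Bernoulli($p$) variables with $0<p<1$. We write $\bar z_i$ for the treated fraction of $\mathcal N_i$.

A network is *$d$-regular* if every neighborhood has $d$ members and every unit lies in $d$ neighborhoods. We then put $m=n/d$. The *ward network* consists of $m$ disjoint wards of size $d$, with $\mathcal N_i$ the ward containing $i$.

For a signed measure, $\|\mu\|$ is its total absolute mass, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$, $\beta$ and, where it appears, $\eta$.

### 2.2. Related Work

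RUMI applies the low-order weights of Cortez-Rodriguez et al. (2023) to indicators of the outcome. Chaudhari et al. (2024) use additive CDFs in slate recommendation. Cortez-Rodriguez et al. prove a lower bound of order $1/(np^\beta)$ on the mean squared error for the total treatment effect. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for average effects under interference, while Wang et al. (2026) and Jin et al. (2026) study quantile effects under exposure mappings. These works do not bound the bias of distribution-valued estimators, and we know of no earlier such bound in the low-order model.

The closest sampling problem is that of Block and Polyanskiy (2023), who select one of $n$ draws from a known source so as to imitate a known target. Here the target is unknown, and the output need not be an observed value. Raskhodnikova et al. (2021) compare one-draw sampling with learning under differential privacy. Onishi et al. (2026) construct samplers from signed decompositions in quantum computing.

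Hoeffding (1984) and Jacob and Thiery (2015) give conditions for the existence of unbiased estimators with a restricted range, and Hirano and Porter (2012) rule out locally unbiased estimation of nondifferentiable functionals. In our problem the Horvitz–Thompson estimator is nonnegative and unbiased, so the requirement of total mass one is essential. Our proof of Theorem 2 combines the hypercube averaging of Assouad (1983) with a three-point change of measure. Derumigny and Schmidt-Hieber (2023) use other change-of-measure inequalities to bound bias.

## 3. Limits of Distribution-Valued Estimation

### 3.1. Assumptions

**Assumption 1** *Given $Z=z$, the outcomes are independent with laws $P_i(\cdot\mid z)$. For every $t$, the probability $P_i(Y_i\le t\mid z)$ is a polynomial of degree at most $\beta$ in $(z_j)_{j\in\mathcal N_i}$.*

This is the motif assumption of Shankar et al., with unit-specific latent functions and all subsets of at most $\beta$ neighbors allowed. We have made conditional independence explicit. The case $\beta=1$ is their additive model.

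Each coefficient of the multilinear expansion of $P_i(\cdot\mid z)$ is a signed measure, and such a measure vanishes if it vanishes on half-lines. Hence $P_i(A\mid z)$ has degree at most $\beta$ for every Borel set $A$.

The target and the RUMI estimator are
$$
P^1=\frac1n\sum_iP_i(\cdot\mid\mathbf 1),\qquad 
\hat P_{\rm R}=\frac1n\sum_i\rho_i\delta_{Y_i},\qquad 
\rho_i=\sum_{S\subseteq\mathcal N_i,\,|S|\le\beta}\ \prod_{j\in S}\Big(\frac{Z_j}p-1\Big).
$$

Call an estimator $\hat P$ *proper* if it is always a probability distribution. A procedure that outputs one simulated outcome is the same thing as a proper estimator, and the law of its output is $\mathbb E\hat P$. Define the *sampling error* and the *learning error* by
$$
\mathcal S_K=\inf_{\hat P}\sup_P\mathrm{TV}(\mathbb E\hat P,P^1),\qquad 
\mathcal L_K=\inf_{\hat P}\sup_P\mathbb E\,\mathrm{TV}(\hat P,P^1).
$$
The infima run over proper estimators and the suprema over models satisfying Assumption 1. By convexity, $\mathcal S_K\le\mathcal L_K$.

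The following benchmark uses standard arguments. Put $V=\sum_{k\le\beta}\binom dk\big(\frac{1-p}p\big)^k\le Cd^\beta$.

**Proposition 1** *On a $d$-regular network, $\hat P_{\rm R}(A)$ is unbiased with variance at most $V/m$, for every $A$. For finite $K$, an $\ell_1$ projection $\hat P$ of $\hat P_{\rm R}$ onto the probability simplex satisfies $\mathbb E\,\mathrm{TV}(\hat P,P^1)^2\le KV/m$.*

### 3.2. The Exact Sampling Error

Let $\mathcal F$ be the set of tuples $(f_1,\dots,f_n)$ in which each $f_i:\{0,1\}^{\mathcal N_i}\to[0,1]$ has degree at most $\beta$.

**Theorem 1** *Under Assumption 1, for every network, every $\beta$ and every known law of $Z$,*
$$
\mathcal S_\infty=\max_{f\in\mathcal F}\Big\{\frac1n\sum_if_i(\mathbf 1)-\mathbb E\max_if_i(Z)\Big\}.
$$
*The value is attained by an estimator $\sum_i\sigma_i(Z)\delta_{Y_i}$ whose weights do not depend on the outcomes.*

**Corollary 1** *Let the design be Bernoulli($p$), and let all neighborhoods have at least $d$ members.*

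*(a) If $\beta=1$, then $1-p-\sqrt{\log n/(2d)}\le\mathcal S_\infty\le1-p$. The unweighted empirical distribution achieves the upper bound.*

*(b) If $\beta\ge2$ and $p\le1/2$, then $\mathcal S_\infty\ge1-2(1+\log 2n)/d$.*

*(c) If $\beta=1$ on the ward network, then $\mathcal S_\infty=\mathbb E\min_i(1-\bar Z_i)$.*

At $d=1$, part (c) gives the no-interference error $(1-p)^n$. For large $d$, the hard instances hide a fine random partition of $[0,1]$. The data then reveal almost nothing about an observed value's side of the partition beyond what that unit's own neighborhood suggests.

### 3.3. Finitely Many Outcome Values

When outcome values repeat, a sampler can combine evidence across units. The next result determines how much this helps. Define
$$
q_k=\Pr\big(\mathrm{Bin}(d,1-p)\le k\big),\qquad k^*=\min\{k:mq_k\ge1\},\qquad \delta=k^*/d .
$$
Roughly, $\delta$ is the untreated fraction of the most heavily treated among $m$ wards.

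**Theorem 2** *Fix $p$, $\beta$ and $\eta\in(0,1/2]$. Let $n=md$, where $m$ is an integer and $mp^d\le1-\eta$. Under Assumption 1, for every $2\le K\le\infty$, the ward network satisfies*
$$
\mathcal S_K\asymp\min\Big\{\delta,\ \sqrt{Kd^{\beta+1}/n}\Big\}.
$$
*The upper bound holds on every $d$-regular network. The lower bound holds even for nonrandom potential outcomes that each depend on at most $\beta$ treatments.*

**Corollary 2** *Suppose that either (a) $m\le p^{-(1-\eta)d}$, or (b) $K=2$ and $mp^d\le1-\eta$. Then on the ward network*
$$
\mathcal S_K\asymp\mathcal L_K\asymp\min\Big\{1,\sqrt{Kd^{\beta+1}/n}\Big\}.
$$

Case (b) concerns a single value of the CDF. In that range, every $[0,1]$-valued estimator of this value has worst-case *bias* of the same order as the minimax root-mean-square error. RUMI has zero bias.

**Remark 1** Corollary 2(b) fails once $mp^d\to\infty$. If some ward is fully treated, return the outcome of a random unit in a random such ward. Conditionally on that event, the output has law $P^1$. Otherwise, draw from the projected estimator. Proposition 1 and Cauchy–Schwarz bound the error by $e^{-mp^d/2}\sqrt{KV/m}$.

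### 3.4. Signed Estimators

For an estimator $\hat\mu$ taking values in signed measures, put $\mathsf M(\hat\mu)=\sup_P(\mathbb E\|\hat\mu\|^2)^{1/2}$. Proper estimators have $\mathsf M=1$, and RUMI has $\mathsf M\le\sqrt V\le Cd^{\beta/2}$.

**Theorem 3** *Fix $p$ and $\beta$. Let $\mathcal Y=[0,1]$, let the network be $d$-regular, and impose Assumption 1.*

*(a) If $\|\mathbb E\hat\mu-P^1\|\le\frac12(1-p)^\beta$ in every model, then $\mathsf M(\hat\mu)\ge c\,(d/\log n)^{\beta/2}$.*

*(b) If $d^3\le n\le p^{-d}$, some exactly unbiased estimator has $\mathsf M(\hat\mu)\le C(d/\log n)^{\beta/2}$.*

## 4. Example

Take additive interference on wards of size $d=100$, with $p=1/2$, $n=10^7$ and unrestricted outcomes in $[0,1]$. By Proposition 1, RUMI estimates each CDF value without bias and with standard deviation below $0.032$. By Corollary 1(a), every sampler has worst-case error above $0.21$.

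To bring the sampling error down to $0.05$, Corollary 1(c) and Markov's inequality require that, with probability at least $1/2$, some ward be at least 90% treated. By Hoeffding's inequality, a given ward is so treated with probability at most $e^{-32}$. More than $3\times10^{13}$ wards are therefore needed.

## 5. Conclusion

Additive CDFs make counterfactual probabilities estimable from polynomially many units. In a Bernoulli trial, they do not make an unrestricted continuous outcome simulable from fewer than exponentially many. On wards of subexponential number, one draw of a finite-valued outcome costs as much as learning its distribution. When simulation is the goal, the design offers a remedy: treating the whole neighborhood of one uniformly chosen unit yields an exact draw.

**Limitations and Ethical Implications** Our constants are not uniform in $p$ or $\beta$. The lower bound of Theorem 2 concerns wards, and other networks can be easier. The hard instances in Theorems 1 and 3 have rapidly oscillating densities, so smoothness assumptions can change those answers. We bound the bias of probabilities, and do not give lower bounds for quantiles or CVaR. Synthetic post-rollout patient records derived from a Bernoulli trial should not be presumed unbiased merely because they were built from an unbiased CDF estimate.

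## Appendix A. Useful Lemmas

The first lemma is the variance drop inequality of Madiman and Barron (2007). The second is the symmetrization of Minsky and Papert (1969).

**Lemma 1** *On a $d$-regular network, let $X_i$ be a square-integrable function of $(Z_{\mathcal N_i},Y_i)$. Then $\mathrm{Var}(\sum_iX_i)\le d\sum_i\mathrm{Var}(X_i)$.*

**Proof** Write $Y_i$ as a function of $Z_{\mathcal N_i}$ and an independent uniform variable. Each underlying independent variable enters at most $d$ of the $X_i$. In the orthogonal Hoeffding decomposition, each nonempty set of variables therefore carries a component of at most $d$ of the $X_i$. Apply Cauchy–Schwarz to each set and sum. ∎

**Lemma 2** *Let $f:\{0,1\}^d\to[0,1]$ have degree at most $\beta$. Its average $r(k)$ over vectors with $k$ ones is a polynomial in $k$ of degree at most $\beta$. If $d\ge\beta$, then $|r(k)-f(\mathbf 1)|\le C(d-k)/d$.*

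**Proof** A multilinear monomial of degree $j$ averages to $\binom kj/\binom dj$. Now interpolate $r$ at the nodes $l\lfloor d/\beta\rfloor$, $0\le l\le\beta$. These are at least $d/(2\beta)$ apart and have values in $[0,1]$, so Lagrange's formula gives $|r'|\le C/d$ on $[0,d]$. Finally, $r(d)=f(\mathbf 1)$. ∎

For the next lemma, fix $f\in\mathcal F$ and a rational $\pi\in(0,1/2]$. Divide $[0,1]$ into $N$ equal cells, with $\pi N$ an integer, and let $R$ be the union of a uniformly random set of $\pi N$ cells. Given $R$, define
$$
P_i(\cdot\mid z)=f_i(z)\,\mathrm{Unif}(R)+(1-f_i(z))\,\mathrm{Unif}(R^c).\tag{1}
$$
This model satisfies Assumption 1, and $P^1(R)=\frac1n\sum_if_i(\mathbf 1)$. Let $D$ be the event that the outcomes fall in distinct cells, and put $\gamma(y)=\Pr(y\in R\mid Z,Y)$.

**Lemma 3** *As $N\to\infty$, $\Pr(D)\to1$. Uniformly on $D$, we have $\gamma=f_i(Z)+o(1)$ on the cell of $Y_i$, and $\gamma=\pi+o(1)$ on every unvisited cell.*

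**Proof** Let $\ell_i=\mathbb I\{Y_i\in R\}$. Given $Z$, these are independent Bernoulli($f_i(Z)$) variables. A union bound gives $a_\ell:=\Pr(D\mid Z,\ell)\ge1-n^2/(\pi N)$.

Given $(Z,\ell)$ and $D$, invariance under permutations of the cells makes $Y$ uniform on $D$. By Bayes' rule, the law of $\ell$ given $Z$ and $Y\in D$ is therefore its product law reweighted by $a_\ell=1-o(1)$. This proves the claim for visited cells.

Given $(Z,\ell,Y)$, the $N-n$ unvisited cells are exchangeable, and exactly $\pi N-\sum_i\ell_i$ of them lie in $R$. This proves the remaining claim. ∎

**Lemma 4** *Put $\kappa=(1-p)/4$.*

*(a) If $1\le k\le\kappa d$, then $q_k\ge(3\kappa d/k)\,q_{k-1}$.*

*(b) If $mp^d\le1-\eta$ with $\eta\le1/2$, and $0\le\theta\le\kappa\delta/2$, then $mq_{\lfloor\theta d\rfloor}\le1-\eta$.*

**Proof** (a) For $j<k$, the ratio of the binomial masses at $j+1$ and $j$ is $\frac{d-j}{j+1}\cdot\frac{1-p}p\ge3\kappa d/k$. Sum over $j<k$.

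(b) Put $k=\lfloor\theta d\rfloor$. If $k=0$, then $mq_k=mp^d$. Otherwise $k+1\le2\theta d\le\kappa k^*$, so $k+1<k^*$ and $k+1\le\kappa d$. Part (a) gives $mq_k\le mq_{k+1}/3<1/3$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

The monomials $\prod_{j\in S}(z_j/p-1)$ are orthogonal under the design, and the squared norm of each equals its value at $\mathbf 1$. Hence $\mathbb E\rho_i^2=V$, and $\mathbb E[\rho_if(Z)]=f(\mathbf 1)$ for every $f$ of degree at most $\beta$ on $\mathcal N_i$. This gives unbiasedness. By Lemma 1,
$$
\mathrm{Var}\,\hat P_{\rm R}(A)\le\frac d{n^2}\sum_i\mathbb E\big[\rho_i^2\,\mathbb I\{Y_i\in A\}\big]\le V/m .
$$
Summing the middle expression over singletons gives $\mathbb E\|\hat P_{\rm R}-P^1\|_2^2\le V/m$. Finally, $\mathrm{TV}(\hat P,P^1)\le\|\hat P_{\rm R}-P^1\|_1\le\sqrt K\,\|\hat P_{\rm R}-P^1\|_2$. ∎

### Proof of Theorem 1

*Upper bound.* Let $\sigma$ map assignments to probability vectors on $[n]$, and let $\hat P=\sum_i\sigma_i(Z)\delta_{Y_i}$. For a Borel set $A$, the tuple $f_i=P_i(A\mid\cdot)$ lies in $\mathcal F$, and
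$$
P^1(A)-\mathbb E\hat P(A)=\frac1n\sum_if_i(\mathbf 1)-\mathbb E\sum_i\sigma_i(Z)f_i(Z)=:\Gamma(\sigma,f).
$$
The total variation bias is thus at most $\max_f\Gamma(\sigma,f)$. The function $\Gamma$ is affine in each argument, and both arguments range over compact convex subsets of Euclidean spaces. The minimax theorem gives $\min_\sigma\max_f\Gamma=\max_f\min_\sigma\Gamma$, which is the stated value.

*Lower bound.* Fix $f$ and use the prior (1). By Lemma 3, every proper estimator satisfies
$$
\mathbb E\hat P(R)=\mathbb E\int\gamma\,d\hat P\le\mathbb E\max_if_i(Z)+\pi+o(1),
$$
where the expectation includes $R$. For some fixed $R$, the bias on the set $R$ is therefore at least $\frac1n\sum_if_i(\mathbf 1)-\mathbb E\max_if_i(Z)-\pi-o(1)$. Let $N\to\infty$ and then $\pi\to0$. ∎

### Proof of Corollary 1

(a) Take $f_i=\bar z_i$. Hoeffding's lemma and the maximal inequality give $\mathbb E\max_i\bar Z_i\le p+\sqrt{\log n/(2d)}$. For the upper bound, every affine $f_i\ge0$ has $\mathbb Ef_i(Z)=pf_i(\mathbf 1)+(1-p)f_i(\mathbf 0)\ge pf_i(\mathbf 1)$. Uniform weights therefore give $\Gamma\le1-p$.

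(b) Hoeffding's inequality and a union bound give, for $x\geq 0$,
$$
\Pr\Big(d\max_i(\bar Z_i-p)^2>\tfrac12\log2n+x\Big)\le e^{-2x}.\tag{2}
$$
Hence $\mathbb E\max_i(\bar Z_i-p)^2\le(1+\log2n)/(2d)$. Take $f_i=(\bar z_i-p)^2/(1-p)^2$, which lies in $[0,1]$ when $p\le1/2$.

(c) Put $e=\mathbb E\min_i(1-\bar Z_i)$. The choice $f_i=\bar z_i$ gives the lower bound $e$. For the upper bound, select a unit uniformly among those maximizing $\bar Z_i$. By symmetry the selected unit is uniform on $[n]$, and given that it is $i$, each treatment in $\mathcal N_i$ has mean $1-e$. The conditional mean of $f_i(Z)$ is then $(1-e)f_i(\mathbf 1)+ef_i(\mathbf 0)\ge f_i(\mathbf 1)-e$. ∎

### Proof of Theorem 2

Note that $k^*\ge1$, because $mq_0<1$.

**Upper bound.** Proposition 1 gives $C\sqrt{Kd^{\beta+1}/n}$, so it remains to prove $\mathcal S_K\le C\delta$.

Put $k=k^*+2\le3k^*$. If $k>\kappa d$ or $d<\beta$, then $\delta\ge c$ and there is nothing to prove. Otherwise, two applications of Lemma 4(a) give $mq_k\ge(\kappa/\delta)^2$.

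Let $I_i$ indicate that at most $k$ members of $\mathcal N_i$ are untreated, and put $\mu=(nq_k)^{-1}\sum_iI_i\delta_{Y_i}$. Its mass $T$ has mean one. By Lemma 1, $\mathrm{Var}(T)\le1/(mq_k)\le(\delta/\kappa)^2$.

Set $\hat P=\mu/T$, with an arbitrary choice if $T=0$. Then $\mathbb E\|\hat P-\mu\|=\mathbb E|T-1|\le\delta/\kappa$. By Lemma 2, $|\mathbb E\mu(A)-P^1(A)|\le Ck/d$ for every $A$. Adding the two bounds gives $\mathcal S_K\le C\delta$.

**Lower bound.** Put
$$
B=(1-p)^{-\beta},\qquad J=\min\{\lfloor K/2\rfloor,m\},\qquad 
\theta=\min\Big\{\frac{\kappa\delta}{2\beta B},\ \sqrt{\frac{Jd^\beta}m}\Big\}.
$$
Then $\theta\ge c\min\{\delta,\sqrt{Kd^{\beta+1}/n}\}$. Let $\hat P$ be proper, with worst-case total variation bias $\varepsilon$. We show that $\varepsilon\ge c\theta$.

*Step 1: the prior.* Name $2J$ of the outcome values $(y,+)$ and $(y,-)$, for $y\in[J]$. For the treatments $z\in\{0,1\}^d$ of one ward, write
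$$
u=1-\bar z,\qquad x_j=\frac{z_j-p}{1-p},\qquad h=\Big(\frac{\bar z-p}{1-p}\Big)^\beta .
$$
For $0\le t\le2\theta$ and indices $j_1,\dots,j_\beta$, define
$$
\phi_t=\frac12\Big(\frac1\beta\sum_{l}(1-z_{j_l})+t\prod_lx_{j_l}\Big).
$$
We have $|t\prod_lx_{j_l}|\le2\theta B\le\kappa/\beta$, and the product equals one if all the chosen units are treated. Hence $\frac1{4\beta}\sum_l(1-z_{j_l})\le\phi_t\le\frac34$. Averaging $\phi_t$ over independent uniform indices gives
$$
f_t=\tfrac12(u+th),\qquad u/4\le f_t\le3/4,\qquad f_t(\mathbf 1)=t/2.\tag{3}
$$

Fix $\omega\in\{0,1,2\}^J$. Independently for each ward, draw a uniform label $y\in[J]$, uniform indices $j_1,\dots,j_\beta$ and a uniform $U\in[0,1]$. Give every unit of the ward the potential outcome $(y,+)$ if $U\le\phi_{\omega_y\theta}(z)$, and $(y,-)$ otherwise. Given these draws, each outcome is a nonrandom function of at most $\beta$ treatments, so Assumption 1 holds.

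After averaging over the draws, the wards are independent and identically distributed. Each shows its treatments, an independent uniform label $y$, and a sign that is $+$ with probability $f_{\omega_y\theta}$.

*Step 2: what small bias implies.* Put $g_y=\hat P(\{(y,+)\})\in[0,1]$. For fixed $\omega$, the prior mean of $P^1(\{(y,+)\})$ is $\omega_y\theta/(2J)$. Averaging the bias bound over the prior gives
$$
\sum_y\Big|\mathbb E_\omega g_y-\frac{\omega_y\theta}{2J}\Big|\le2\varepsilon .
$$
Now let $\omega$ be uniform, and put $A_k=\sum_y\mathbb E[g_y\mid\omega_y=k]$. Each event $\{\omega_y=k\}$ has probability $1/3$, so
$$
|A_k-k\theta/2|\le6\varepsilon\qquad(k=0,1,2).\tag{4}
$$

*Step 3: a three-point inequality.* Call a ward *exceptional* if its sign is $+$ and $u\le\eta\theta/2$. For each ward put
$$
\bar u=\max\{u,\ \eta\theta/2,\ 1/d\},\qquad\zeta=2\theta^2h^2/\bar u^2 .
$$
Since $f_t$ is affine in $t$,
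$$
f_\theta^2=f_0f_{2\theta}+\tfrac14\theta^2h^2,\qquad(1-f_\theta)^2=(1-f_0)(1-f_{2\theta})+\tfrac14\theta^2h^2 .
$$
By (3), the two products on the right are at least $u^2/8$ and $1/8$. A non-exceptional ward with sign $+$ has $\bar u=u$, and always $\bar u\le1$. So for every non-exceptional ward, the squared probability of its sign under $\theta$ is at most $e^\zeta$ times the product of its probabilities under $0$ and $2\theta$.

Let $E_y$ be the event that some ward with label $y$ is exceptional. Let $E_y'$ be the event that the sum of $\zeta$ over wards with label $y$ exceeds $\Lambda$, a constant chosen below.

Fix all coordinates of $\omega$ except $\omega_y$, and let $L_k$ be the likelihood of the data when $\omega_y=k$. Outside $E_y\cup E_y'$ we have $L_1^2\le e^\Lambda L_0L_2$. Cauchy–Schwarz gives
$$
\mathbb E_1g_y\le e^{\Lambda/2}\sqrt{\mathbb E_0g_y\;\mathbb E_2g_y}+\Pr\nolimits_1(E_y)+\Pr\nolimits_1(E_y').
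$$
Average over the other coordinates, sum over $y$, and apply Cauchy–Schwarz again:
$$
A_1\le e^{\Lambda/2}\sqrt{A_0A_2}+\sum_y\Pr(E_y\mid\omega_y=1)+\sum_y\Pr(E_y').\tag{5}
$$
Here $\Pr(E'_y)$ does not depend on $\omega$, since $E_y'$ involves only labels and treatments.

*Step 4: exceptional wards.* If $u\le\eta\theta/2$, then $\bar z\ge p$. Hence $0\le h\le1$ and $f_\theta\le(1+\eta/2)\theta/2$. Lemma 4(b) gives $m\Pr(u\le\theta)\le1-\eta$. A union bound over wards yields
$$
\sum_y\Pr(E_y\mid\omega_y=1)\le(1-\eta)(1+\eta/2)\frac\theta2\le\frac\theta2-\frac{\eta\theta}4.\tag{6}
$$

*Step 5: no label accumulates much evidence.* Put $\xi=d(\bar z-p)^2$ and $s=\eta^2d/(16B^2)$. Hoeffding's inequality gives $\Pr(\xi>x)\le2e^{-2x}$. Since $h^2=B^2(\xi/d)^\beta\le B^2\xi/d$ and $\bar u\ge\eta\theta/2$, we have $s\zeta\le\xi/2$.

We also have $1/\bar u\le C(1+\xi)$. Indeed, if $|\bar z-p|\le2\kappa$, then $u\ge2\kappa$. Otherwise $1/\bar u\le d\le\xi/(4\kappa^2)$. It follows that
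$$
\mathbb E(e^{s\zeta}-1)\le s\,\mathbb E[\zeta e^{s\zeta}]\le Cs\theta^2d^{-\beta}\,\mathbb E\big[\xi^\beta(1+\xi)^2e^{\xi/2}\big]\le C_1sJ/m .
$$
Labels are uniform and independent of the treatments, so Chernoff's bound gives
$$
\Pr(E_y')\le e^{-s\Lambda}\Big(1+\frac{\mathbb E(e^{s\zeta}-1)}J\Big)^m\le e^{-s(\Lambda-C_1)} .
$$
Now $J\le m\le p^{-d}$ and $\theta\ge\min\{c/d,\,p^{d/2}\}$. Thus $8J/(\eta\theta)\le e^{C_2d}$ for a constant $C_2$. Choosing $\Lambda=C_1+16B^2C_2/\eta^2$ gives
$$
\sum_y\Pr(E_y')\le\eta\theta/8.\tag{7}
$$

*Step 6: conclusion.* Substituting (4), (6) and (7) into (5) gives
$$
\eta\theta/8\le6\varepsilon+e^{\Lambda/2}\sqrt{6\varepsilon(\theta+6\varepsilon)} .
$$
Since $\Lambda$ depends only on $p,\beta,\eta$, this forces $\varepsilon\ge c\theta$. ∎

### Proof of Corollary 2

Proposition 1 and $\mathcal S_K\le\mathcal L_K\le1$ give the upper bounds. Let $\mathrm{KL}$ denote the divergence between Bernoulli laws.

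(a) Here $mp^d\le p^\eta<1$, so Theorem 2 applies with a possibly smaller constant in place of $\eta$. If $\delta\le1-p$, Chernoff's bound gives
$$
1\le mq_{k^*}\le p^{-(1-\eta)d}\,e^{-d\,\mathrm{KL}(\delta\|1-p)} .
$$
Since $\mathrm{KL}(\delta\|1-p)\to\log(1/p)$ as $\delta\to0$, this forces $\delta\ge c$.

(b) If $m\le p^{-d/2}$, use (a). Otherwise $\sqrt{d^\beta/m}\le d^{\beta/2}p^{d/4}\le C/d\le C\delta$, and Theorem 2 gives the claim. ∎

### Proof of Theorem 3

(a) Assume $\mathsf M(\hat\mu)<\infty$. Use the prior (1) with $\pi=1/2$ and $f_i=\frac12\big(1+(\bar z_i-p)^\beta\big)$. Let $\chi=\mathbb I_R-\mathbb I_{R^c}$, so that $\int\chi\,dP^1=(1-p)^\beta$. The bias assumption, Lemma 3 and Cauchy–Schwarz give
$$
\tfrac12(1-p)^\beta\le\mathbb E\int\chi\,d\hat\mu=\mathbb E\int(2\gamma-1)\,d\hat\mu\le\mathsf M(\hat\mu)\Big(\big(\mathbb E\max_i|\bar Z_i-p|^{2\beta}\big)^{1/2}+o(1)\Big).
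$$
By (2), the last expectation is at most $C(\log n/d)^\beta$. Let $N\to\infty$.

(b) Put $b=\big\lfloor\sqrt{p(1-p)\,d\log n}\,/(2\beta)\big\rfloor$. If $b=0$, then $d\le C$. Since $d/\log n\ge1/\log(1/p)$, RUMI already satisfies the bound.

Otherwise, put $k_l=\lfloor pd\rfloor+lb$ for $0\le l\le\beta$. These nodes lie in $[0,d]$, because $\log n\le d(1-p)/p$. They also satisfy $|k_l-pd|\le\beta b$. Write $\pi_l=\Pr(\mathrm{Bin}(d,p)=k_l)$. The standard bounds
$$
\pi_l\ge\frac{e^{-d\,\mathrm{KL}(k_l/d\,\|\,p)}}{d+1},\qquad\mathrm{KL}(x\|p)\le\frac{(x-p)^2}{p(1-p)}
$$
give $\pi_l\ge n^{-1/4}/(d+1)$. Since $n\ge d^3$, we obtain $m\pi_l\ge1/2$.

Lagrange interpolation provides coefficients $|\lambda_l|\le(d/b)^\beta$ such that $r(d)=\sum_l\lambda_lr(k_l)$ for every polynomial $r$ of degree at most $\beta$. Define
$$
\hat\mu=\sum_{l=0}^\beta\lambda_l\mu_l,\qquad\mu_l=\frac1{n\pi_l}\sum_i\mathbb I\{d\bar Z_i=k_l\}\,\delta_{Y_i}.
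$$
Lemma 2 shows that $\hat\mu$ is unbiased. Each $\|\mu_l\|$ has mean one, and Lemma 1 gives $\mathbb E\|\mu_l\|^2\le1+1/(m\pi_l)\le3$. Therefore
$$
\mathsf M(\hat\mu)\le\sqrt3\,(\beta+1)(d/b)^\beta\le C(d/\log n)^{\beta/2}.\qquad∎
$$
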